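# Decoy Matching for Monotonous, Exactly Unbiased, and Fast Clustering Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A main use of clustering comparison is to choose one of $m$ candidates. The $p$-value adjusted Rand Index was designed to make this choice monotonous, unbiased, and fast, but it treats the candidates as independent. We show that for $m\ge3$, no measure that scores candidates separately is unbiased on all candidate lists, unless it ignores them. We then attain all three goals with a randomized rule that matches the ground truth and permuted copies of it to the candidates. Under the permutation model, it selects each candidate with probability exactly $1/m$, for every number of points $N$ and every dependence. For both the Rand Index and the Mutual Information, it is weakly monotonous and takes $\mathcal O(m^2N+m^3)$ operations. On $N$ independently sampled annotations, its regret for the Rand Index minus its chance value has the minimax order $\sqrt{\log m/N}$. Demanding equal treatment also for equally good informative candidates changes the picture. The optimal order becomes $\log m/\sqrt N$, the Adjusted Rand Index requires $N\ge m$, and for the Mutual Information no fixed $N$ suffices.

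## 1 Introduction

To choose a clustering algorithm, one typically compares several outputs with an annotated ground truth and keeps the best. The Rand Index (RI) and the Mutual Information (MI) favor certain cluster sizes in this comparison. The Adjusted Rand Index (ARI) [2] and the Adjusted Mutual Information (AMI) [3] equalize the mean score of random candidates. Romano et al. [4] observed that this does not equalize their chances of being selected (type II bias). Their remedy, standardization, is not monotonous [5].

Klede et al. [1] proposed the permutation $p$-value, $\mathrm{PMI}_q$, to obtain both properties. Their definition of type II bias concerns two independent candidates. In applications, including their experiments, many candidates are computed from the same data and are strongly dependent. The same issue arises in decision trees, where $p$-values are a standard remedy for variable selection bias [6, 7].

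We show that this gap cannot be closed by a better score (Proposition 3.1), and we close it with a joint selection rule, *decoy matching*. The rule is exactly unbiased under the permutation model for arbitrary candidates (Theorem 3.2). It is weakly monotonous for the RI and the MI (Theorem 4.2), and its runtime is linear in $N$. With more decoys, its local power approaches that of the best unbiased rule on every instance (Theorem 5.1). A strictly monotonous variant follows any monotonous measure, such as the ARI or the AMI, among the candidates that are clearly above chance (Theorem 4.3). Finally, we show that for a fixed annotated sample, unbiasedness cannot be extended beyond chance level without a loss (Theorem 6.1).

Several ideas come from other fields. Matching an input together with replicas of it, so as to fix the output distribution, is due to Hartline et al. [8] in mechanism design. It also underlies transport-based ranks [9]. For known distributions, Liu et al. [10] control selection frequencies by additive offsets. Our requirement beyond chance is related to meritocratic fairness [15]. Its cost parallels the smoothness bound for soft-max functions of Epasto et al. [14], but we assume no smoothness.

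## 2 Comparison measures and selection rules

A clustering $A$ partitions $\{1,\dots,N\}$ into $k_A$ clusters. Throughout, $N\ge3$, $m\ge2$, and $\sigma$ is a uniformly random permutation of the points. Let $p_A$, $p_B$ and $p_{AB}$ be the fractions of the $M=\binom N2$ pairs that share a cluster in $A$, in $B$, and in both. Then $\mathrm{RI}=1-p_A-p_B+2p_{AB}$. The MI is the Shannon mutual information of the two labels of a random point.

For $S\in\{\mathrm{RI},\mathrm{MI}\}$, write
$$\overline S(A,B)=S(A,B)-\mathbb E_\sigma S(\sigma A,B).$$
These are the numerators of the ARI and the AMI. In particular,
$$\overline{\mathrm{RI}}=2(p_{AB}-p_Ap_B),\qquad \mathrm{ARI}=\frac{\overline{\mathrm{RI}}}{p_A+p_B-2p_Ap_B}.\tag{1}$$

**Lemma 2.1.** Let $s=2/\sqrt N$ for the RI and $s=(1+\log N)/\sqrt N$ for the MI. Then $\mathbb E_\sigma e^{\lambda\overline S(\sigma A,B)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.

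*Proof.* If every transposition changes a centered function of $\sigma$ by at most $c$, its moment generating function is at most $e^{\lambda^2Nc^2/8}$ [12]. A transposition affects at most $2(N-2)$ pairs, so $c=4/N$ works for the RI. If it changes the contingency table, it raises two cells by one and lowers two by one. Raising a cell increases $x\log x$ by an amount in $[0,1+\log N]$. Hence $c=2(1+\log N)/N$ works for the MI. ∎

**Definition 2.1 (Selection rule).** A *selection rule* takes a ground truth $A$ and a list $\mathbf B=(B_1,\dots,B_m)$, with repetitions allowed, and returns a random index $J$. We write $x_j(A;\mathbf B)=\Pr(J=j)$.

## 3 Adjustment for chance

### 3.1 Type II bias for dependent candidates

Permuting the ground truth destroys its relation to the candidates and preserves their relations to each other.

**Definition 3.1 (Jointly unbiased).** A rule is *jointly unbiased* if $\mathbb E_\sigma x_j(\sigma A;\mathbf B)=1/m$ for all $A$, $\mathbf B$ and $j$.

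Suppose that such a rule does not depend on how the points are numbered. Then it also selects uniformly when $A$ is fixed and $\mathbf B$ has any law invariant under a common permutation of the points. The case of two independent candidates is the type II unbiasedness of [1].

Ties already prevent the $\mathrm{PMI}_q$ from being exact in that case, contrary to [1, Proposition 3.1]. Take $A=\{\{1,2\},\{3,4\}\}$. A random candidate with sizes $(2,2)$ scores $5/6$ with probability $1/3$, and scores $1/3$ otherwise. A candidate with sizes $(3,1)$ always scores $1/2$. The first therefore wins with probability $1/3$.

Dependence causes a bias that persists as $N\to\infty$. Let $A$ and all candidates have two equal clusters. Let $B_1,\dots,B_{m-1}$ differ from each other in $o(N)$ points, and let $B_m$ halve both clusters of $B_1$. The RI, the MI, and their adjusted, standardized and $p$-value versions all rank by $|n_{11}-N/4|$, where $n_{11}$ is a cell of the contingency table. On the scale $\sqrt N$, the first $m-1$ statistics coincide in the limit, and the last is an independent copy. So $B_m$ is selected with probability tending to $1/2$, whatever $m$ is.

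**Proposition 3.1.** Let $V$ be a real-valued comparison measure, possibly randomized independently for each candidate. Select the highest score, breaking ties uniformly. If this rule is jointly unbiased for some $m\ge3$, then the law of $V(A,B)$ does not depend on $B$.

The proof is in Appendix A.

### 3.2 Decoy matching

Fix an integer $r\ge1$ and put $n=rm$. A map $f:\{1,\dots,n\}\to\{1,\dots,m\}$ is *balanced* if it takes each value exactly $r$ times.

**Definition 3.2 (Decoy matching).**

1. Draw $I$ uniformly from $\{1,\dots,n\}$ and set $A_I=A$. For $i\ne I$, draw independent *decoys* $A_i=\sigma_iA$.
2. Find the balanced $f$ that maximizes $W(f)=\sum_i S(A_i,B_{f(i)})$. Among maximizers, take the lexicographically first.
3. Return $J=f(I)$.

We refer to $A_1,\dots,A_n$ as the rows. Replacing $S$ by $\overline S$ changes $W$ by a constant. The rule thus corrects for chance without computing any expectation.

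**Theorem 3.2.** Decoy matching is jointly unbiased for every $r$ and every real function $S$.

*Proof.* If the input is $\sigma A$, the rows are independent uniform permutations of $A$, and they are independent of $I$. The map $f$ is a function of the rows. Conditionally on them, $\Pr(f(I)=j)=r/n=1/m$. ∎

Unequal capacities $r_j$ give the probabilities $r_j/n$ in the same way, which allows related candidates to share a quota. If $B_1$ competes only with the one-cluster clustering, it wins exactly when $A$ is among its $r_1$ best rows. This is a Monte Carlo permutation test, so the $p$-value approach of [1] corresponds to the case of a single nontrivial candidate.

## 4 Monotonicity

### 4.1 Definition of monotonicity

We use the notions of Gösgens et al. [5]. A *perfect split* divides a cluster of $B$ in two without separating any pair that shares a cluster of $A$. A *perfect merge* joins two clusters of $B$ that lie in the same cluster of $A$. An *$A$-consistent improvement* results from a nonempty sequence of such steps. A measure $V$ is *monotonous* if every such improvement strictly increases $V(A,\cdot)$ whenever $1<k_A<N$.

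**Definition 4.1 (Monotonous rule).** A rule is *weakly monotonous* if replacing $B_j$ by an $A$-consistent improvement never decreases $x_j(A;\mathbf B)$. It is *strictly monotonous* if this strictly increases $x_j(A;\mathbf B)$ whenever $1<k_A<N$.

### 4.2 Proof of monotonicity for decoy matching

An improvement also changes the scores of the decoys, which compete with $A$ for the candidate. However, no decoy gains more than $A$ does. The same observation underlies the monotonicity argument of [1].

**Lemma 4.1.** Let $S\in\{\mathrm{RI},\mathrm{MI}\}$ and let $B'$ be an $A$-consistent improvement of $B$. For every clustering $C$,
$$S(C,B')-S(C,B)\le S(A,B')-S(A,B).$$

*Proof.* By telescoping, it suffices to treat one step. Suppose the step changes the status of $g$ pairs. All of them come into agreement with $A$. For the RI, the right side is therefore $g/M$, and the left side is at most $g/M$.

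For the MI and a split, the left side is the conditional mutual information $\mathrm{MI}(C,B'\mid B)\le H(B'\mid B)$. Equality holds for $C=A$, because the labels of $A$ and $B$ determine that of $B'$. For a merge, the left side is $-\mathrm{MI}(C,B\mid B')\le0$. Equality holds for $C=A$, because $A$ is constant on the merged cluster. ∎

**Theorem 4.2.** For $S\in\{\mathrm{RI},\mathrm{MI}\}$ and every $r$, decoy matching is weakly monotonous. Moreover, with $I$ and the decoys fixed, a selected candidate remains selected after an $A$-consistent improvement.

*Proof.* Let $B_j'$ improve $B_j$, and put $\Delta_i=S(A_i,B_j')-S(A_i,B_j)$. Lemma 4.1 gives $\Delta_i\le\Delta_I$. Let $W,f$ and $W',f'$ be the objectives and chosen maps before and after the improvement. Suppose that $f(I)=j\ne f'(I)$.

Draw an arc from $f(i)$ to $f'(i)$ for each row where the two differ. Both maps are balanced, so every candidate has equal in-degree and out-degree. The arc of row $I$ thus lies on a simple directed cycle. Let $R$ be the set of rows on this cycle, and let $i_0\in R$ be the row whose arc enters $j$.

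Let $g$ equal $f'$ on $R$ and $f$ elsewhere. Let $g'$ equal $f$ on $R$ and $f'$ elsewhere. Both are balanced, and
$$W'(g')-W'(f')=\big(W(f)-W(g)\big)+\big(\Delta_I-\Delta_{i_0}\big).$$
Both terms on the right are nonnegative, and the left side is nonpositive. So all three vanish.

It follows that $g$ maximizes $W$. By the tie-breaking rule, $f(i)<f'(i)$ at the smallest $i\in R$. But then $g'$ maximizes $W'$ and precedes $f'$, a contradiction. ∎

### 4.3 Arbitrary monotonous measures

One may prefer to rank good candidates by the ARI, the AMI, or the Jaccard Index, all of which are monotonous [5]. Call $B$ *significant* for $A$ if
$$\overline{\mathrm{RI}}(A,B)\ge\tau:=\sqrt{8\log(m^3N^5)/N}.$$

**Theorem 4.3.** For every monotonous measure $V$, there is a jointly unbiased and strictly monotonous rule with the following property. If some candidate is significant for $A$, then with probability at least $1-2/N$ the rule selects a maximizer of $V$ among the significant candidates.

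*Proof.* For a clustering $C$, let $j^*(C)$ maximize $V(C,B_j)$ among the candidates significant for $C$, with ties going to the smallest index. Leave it undefined if there are none. We mix two rules.

- With probability $1-1/N$, run decoy matching with $r=1$ and scores $\mathrm{RI}(A_i,B_j)+3\cdot\mathbf 1\{j=j^*(A_i)\}$.
- With probability $1/N$, select $j$ with probability $\frac1m+\frac{u_j-\bar u}{2m}$. Here $u_j=\overline{\mathrm{RI}}(A,B_j)\in[-1,1]$, and $\bar u$ is the mean of the $u_j$.

The first rule is jointly unbiased by the proof of Theorem 3.2. The second is jointly unbiased because each $u_j$ has mean zero under permutation.

Let $1<k_A<N$, and let $B_j'$ improve $B_j$. By (1), a perfect split of $g$ pairs raises $u_j$ by $2p_Ag/M$, and a perfect merge raises it by $2(1-p_A)g/M$. Both amounts are at least $2/M^2\ge8/N^4$. The second rule, with its weight $1/N$, therefore raises $x_j$ by at least $2/(mN^5)$.

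Let $E$ be the event that none of $B_1,\dots,B_m,B_j'$ is significant for any decoy. By Lemma 2.1,
$$\Pr(E^c)\le m^2e^{-N\tau^2/8}=1/(mN^5).$$
On $E$, the first rule returns $j^*(A)$ whenever it is defined. Indeed, exchanging the candidates of two rows to achieve this gains $3$ and loses at most $2$. If $j^*(A)$ is undefined, the rule coincides on $E$ with plain decoy matching.

Suppose that $E$ holds and the first rule selects $j$. If $j^*(A)=j$, this remains so after the improvement, since $u_j$ and $V(A,B_j)$ both increase. If $j^*(A)$ is undefined, then afterwards either $j$ is the only significant candidate or Theorem 4.2 applies. In every case $j$ remains selected. Hence $x_j$ increases by at least $1/(mN^5)$ overall.

The same bound on $\Pr(E^c)$, without $B_j'$, shows that $j^*(A)$ is returned with probability at least $1-2/N$. ∎

## 5 Accuracy and runtime

A blind guess is also jointly unbiased, so we must show that decoy matching uses the data well. Fix $\mathbf B$ and the cluster sizes of $A$. Suppose that the ground truth is drawn with probability proportional to $e^{\beta S(A,B_j)}$, so that $j$ is the correct choice. Sum the probabilities of a correct choice over $j$. The derivative of this sum at $\beta=0$ is the *local power*
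$$\Gamma(x)=\mathbb E_\sigma\sum_j x_j(\sigma A;\mathbf B)\,\overline S(\sigma A,B_j).$$

**Theorem 5.1.** For all $A$ and $\mathbf B$, and every jointly unbiased rule $x$, the local power of decoy matching is at least $(1-1/\sqrt{2r})\,\Gamma(x)$.

*Proof.* Apply $x$ independently to $n$ independent permutations $A_i$ of $A$. The resulting labels $L_i$ are independent and uniform. From each label used more than $r$ times, remove a uniformly random set of excess rows. Distribute these rows uniformly over the vacant places. This gives balanced labels $L_i'$.

Each row is moved with probability
$$\alpha=\frac{\mathbb E(\mathrm{Bin}(n,1/m)-r)_+}{r}\le\frac12\sqrt{\frac{1-1/m}{r}}.$$
Given $(A_i,L_i)$, symmetry shows that $L_i'=L_i$ with probability $1-\alpha$, and that each other label has probability $\alpha/(m-1)$. Since $\mathbb E\sum_j\overline S(A_i,B_j)=0$,
$$\mathbb E\,\overline S(A_i,B_{L_i'})=\Big(1-\frac{\alpha m}{m-1}\Big)\Gamma(x),\qquad \frac{\alpha m}{m-1}\le\frac1{\sqrt{2r}}.$$
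The optimal balanced map has at least the total $\overline S$ of $L'$. Its expected total is $n$ times the local power of decoy matching, because $I$ is independent of the rows. This proves the claim when $\Gamma(x)\ge0$. The remaining case follows by comparison with the blind guess, which has $\Gamma=0$. ∎

The competitor $x$ need not be monotonous or efficiently computable. The next bound holds at every signal strength.

**Proposition 5.2.** For $S\in\{\mathrm{RI},\mathrm{MI}\}$, all $A$ and $\mathbf B$, and $s$ as in Lemma 2.1,
$$\max_j\overline S(A,B_j)-\mathbb E\,\overline S(A,B_J)\le 2s\sqrt{2\log(rm^2)}.$$

*Proof.* Let $j$ be a best candidate. If $J\ne j$, some decoy $A_i$ is assigned to $j$. Exchanging the candidates of rows $i$ and $I$ cannot increase $W$, so
$$\overline S(A,B_j)-\overline S(A,B_J)\le\overline S(A_i,B_j)-\overline S(A_i,B_J).$$
The loss is thus at most the range of the fewer than $rm^2$ centered decoy scores. By Lemma 2.1, their maximum has expectation at most $s\sqrt{2\log(rm^2)}$, and so does the maximum of their negatives. ∎

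**Proposition 5.3.** For the RI and the MI, decoy matching takes $\mathcal O(rm^2N+r^3m^3)$ operations in unit-cost real arithmetic. The rule of Theorem 4.3 takes $\mathcal O(m^2N+m^3)$ operations and at most $m^2$ evaluations of $V$.

*Proof.* Bucket sorting finds the nonzero cells of each of the $nm$ contingency tables in time $\mathcal O(N)$. With $r$ copies of each candidate, the Hungarian method solves the assignment problem in time $\mathcal O(n^3)$. The optimal assignments are the perfect matchings of the edges that are tight for its dual solution. The lexicographically first is found by fixing the rows in order, with one $\mathcal O(n^2)$ search for alternating cycles per row. ∎

## 6 Selection among informative candidates

Type II unbiasedness concerns candidates that carry no information. It is natural to ask for more: equally good candidates should be selected equally often, however good they are.

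Let a *population* $P$ be a joint law of finitely-valued labels $(a,b_1,\dots,b_m)$, where the true label $a$ is not constant. The $N$ annotated points are independent draws from $P$, and $\pi_j(P)$ is the overall probability of selecting $j$. Let $V_j(P)$ be the population value of a measure for candidate $j$. In (1), this means replacing pair fractions by probabilities for two independent draws. The *regret* of a rule is
$$\sup_P\Big(\max_jV_j(P)-\sum_j\pi_j(P)V_j(P)\Big).$$
A jointly unbiased rule has $\pi_j=1/m$ whenever $a$ is independent of $(b_1,\dots,b_m)$.

**Definition 6.1 (Fully unbiased).** For $K\ge1$, a rule is *$K$-fair* for $V$ if $V_i(P)=V_j(P)$ implies $\pi_i(P)\le K\pi_j(P)$. It is *fully unbiased* if it is $1$-fair.

**Theorem 6.1.** In this model the following hold, with absolute constants.

(a) For $\overline{\mathrm{RI}}$, the least regret of any rule has order $\min\{1,\sqrt{\log m/N}\}$. Decoy matching with $S=\mathrm{RI}$ and $r=1$ attains this order.

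(b) For $\overline{\mathrm{RI}}$, the least regret of a fully unbiased rule has order $\min\{1,\log m/\sqrt N\}$. Every $K$-fair rule has regret at least $c\min\{1,\log m/\sqrt{N\log 2K}\}$.

(c) For the ARI and $N<m$, every fully unbiased rule selects uniformly on some population where one candidate has ARI $1/2$ and the others are independent of $a$. For $N\ge4m$, there is a fully unbiased rule under which a higher ARI always gives a strictly higher selection probability.

(d) For the MI and any $N$, every fully unbiased rule selects uniformly on some population where one candidate determines $a$ and the others are independent of $a$. The same holds after normalizing the MI by the marginal entropies.

Parts (a) and (b) are proved in Appendix B, and parts (c) and (d) in Appendix C. By (b), if $N\ge\log^2m$, a rule that attains the order in (a) can be $K$-fair only when $2K\ge m^{\Omega(1)}$.

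## 7 Conclusion and outlook

Table 1 collects the results. Monotonous, exactly unbiased and fast selection is possible under the permutation model once the candidates are considered together.

**Table 1:** Unbiased selection among $m$ dependent candidates from $N$ annotated points.

| Target | Jointly unbiased and monotonous | Fully unbiased |
|---|---|---|
| $\overline{\mathrm{RI}}$ | Decoy matching, optimal regret $\sqrt{\log m/N}$ | Optimal regret $\log m/\sqrt N$ |
| ARI | Theorem 4.3, among significant candidates | Blind on some population if $N<m$ |
| $\overline{\mathrm{MI}}$ | Decoy matching | Blind on some population for every $N$ |

Decoy matching is randomized and returns a choice rather than a score. The threshold $\tau$ is conservative and is useful only for large $N$. We have not evaluated the rules experimentally. It remains open whether the fully unbiased rate can be attained by a monotonous rule, and what the optimal fully unbiased regret for the ARI is when $N\ge m$.

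## Appendix

### A Separate scores

*Proof of Proposition 3.1.* We adapt an identity of Lehmann [11]. Fix $A$, $B$ and $B'$. Attach an independent uniform tie-breaker to every score and order the pairs lexicographically, so that their laws have no atoms. For a given $\sigma$, let $F$ and $G$ be the resulting distribution functions for $B$ and $B'$ against $\sigma A$.

Consider the list with $\ell$ copies of $B$ and $m-\ell$ copies of $B'$, for $\ell\in\{0,1,2\}$. A given copy of $B'$ wins with probability $\int F^\ell G^{m-1-\ell}\,dG$. Each of these three integrals has mean $1/m$ over $\sigma$, so
$$\mathbb E_\sigma\int(F-G)^2G^{m-3}\,dG=0.$$
Taking the identity permutation, we get $F=G$ almost everywhere with respect to $G$.

If $\Pr(V(A,B')\le v)$ is positive, it equals the essential supremum of $G$ over the pairs with score at most $v$. It is therefore at most $\Pr(V(A,B)\le v)$. Exchanging $B$ and $B'$ gives equality for every $v$. ∎

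### B Rates for the Rand Index

If $a$ and $b$ are uniform signs with correlation $\rho$, then (1) gives $\overline{\mathrm{RI}}=\rho^2/2$. We write $\mathrm{kl}$ for the binary relative entropy. By data processing, the probabilities $p$ and $p'$ of any selection event under $P$ and $P'$ satisfy $\mathrm{kl}(p,p')\le N\,\mathrm{KL}(P\|P')$.

**Upper bound in (a).** Changing one sampled point changes each pair fraction by at most $2/N$. By the bounded differences inequality [12], the largest error among $m$ such fractions has expectation at most $\sqrt{2\log(2m)/N}$. By (1), the largest error among the $m$ sample values of $\overline{\mathrm{RI}}$ has expectation at most six times this. Proposition 5.2 completes the bound.

**Lower bound in (a).** This is a standard testing argument. Under $P_0$, with probability $1/2$ all labels equal one uniform sign, and otherwise they are independent uniform signs. Define $P_j$ likewise, except that in the second case $a=b_j$ with probability $1/2+t$. Take $t=\min\{1/4,\sqrt{\log m/(16N)}\}$.

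Then $N\,\mathrm{KL}(P_j\|P_0)\le2Nt^2\le(\log m)/8$. Some $j$ has $\pi_j(P_0)\le1/m$. Since $\mathrm{kl}(3/4,1/m)\ge(\log m)/6$, this $j$ has $\pi_j(P_j)<3/4$. Under $P_j$, candidate $j$ has correlation $1/2+t$ with $a$, and the others have correlation $1/2$. The regret is thus at least $t/8$.

**Lower bound in (b).** Put $D=\lceil16K^2\rceil$. If $m<4D$, then $\log m\le7\log2K$ and the claim follows from (a). Otherwise, let $R\ge1$ be the largest integer with $4D^R\le m$. Then $R\ge\log m/(15\log2K)$. Set
$$t=\min\Big\{\frac14,\sqrt{\frac{\log2K}{16N}}\Big\},\qquad\kappa=\frac{1-2t}{1+2t}.$$

Let $F$ and $G$ be independent uniform signs. If $F=G$, let $a=F$. Otherwise, under $P_\pm$, let $a=F$ with probability $1/2\pm t$ and $a=G$ with the remaining probability. Thus $\mathbb E[aF]=1/2\pm t$ and $\mathbb E[aG]=1/2\mp t$.

For each level $\ell=0,\dots,R$, take $D^\ell$ candidates $F\xi$ and $D^\ell$ candidates $G\xi$. Each has its own independent sign $\xi$ with mean $\kappa^\ell$. This uses at most $4D^R$ candidates. Let the remaining ones be independent uniform signs. The two populations differ only in the conditional law of $a$ given $(F,G)$, so
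$$\mathrm{KL}(P_-\|P_+)\le t\log(1/\kappa)\le8t^2.$$

Let $\mathcal F$ and $\mathcal G$ be the events of selecting an $F$-candidate or a $G$-candidate of level less than $R$. Under $P_+$, each $G$-candidate of level $\ell$ ties with each $F$-candidate of level $\ell+1$, and the latter are $D$ times as numerous. Summing the fairness inequalities over the levels gives
$$\Pr\nolimits_+(\mathcal G)\le K/D\le1/(16K).$$
By symmetry, $\Pr_-(\mathcal F)\le1/16$. Using $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, we also get
$$\Pr\nolimits_-(\mathcal G)\le\frac{8Nt^2+\log2}{\log16K}\le\frac12.$$

Under $P_-$, the rule therefore selects a candidate of level $R$, or an independent one, with probability at least $7/16$. Such a candidate has correlation between $0$ and $\kappa^R(1/2+t)$, while the best has $1/2+t$. As $\kappa\le e^{-4t}$, the regret is at least $\frac7{128}(1-e^{-8tR})\ge c\min\{1,tR\}$. The bound on $R$ and the choice of $t$ give the claim.

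**Upper bound in (b).** We aim at exact exponential weights, as in [13], but must stay within a fixed sample. Split the points into blocks of four. In a block, let $\alpha_{vw}$ and $\beta^j_{vw}$ indicate that points $v,w$ share a cluster in $A$ and in $B_j$. Then
$$X_j=(\alpha_{12}-\alpha_{34})(\beta^j_{12}-\beta^j_{34})\in[-1,1]\tag{2}$$
has mean $u_j=\overline{\mathrm{RI}}_j(P)$.

A *round of size* $k$ uses $2k$ blocks, giving vectors $X_t^+,X_t^-$ for $t\le k$. Put $\eta=1/(6\sqrt k)$. For $e\in\{\pm1\}^k$, let $w_j(e)=\prod_t(1+\eta X^{e_t}_{tj})$. With $e$ uniform, define
$$L_j=0.9\,\mathbb E_e\frac{w_j(e)}{\sum_iw_i(-e)}.$$
The round returns $j$ with probability $L_j$ and fails otherwise.

We check that $\sum_jL_j\le1$ for every sample. Write $w_j(e)=Cq_j\exp(e\cdot z_j)$, where $q$ is a probability vector and $|z_{tj}|\le\operatorname{artanh}\eta\le1/(5\sqrt k)$. Let $\bar z=\sum_iq_iz_i$. Jensen's inequality in the denominator gives
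$$L_j\le0.9\,q_j\,\mathbb E_e\exp\big(e\cdot(z_j+\bar z)\big)\le0.9\,q_j\exp(2/25)\le q_j.$$
Pairing $e$ with $-e$ and using $y+1/y\ge2$ shows that $\sum_jL_j\ge0.9$.

For fixed $e$, the numerator and denominator use disjoint blocks. Hence $\mathbb E L_j=h(P)(1+\eta u_j)^k$, with $h(P)$ common to all $j$. Let $p$ be the output law given success, and let $p_*$ be its largest entry. The function $k\log(1+\eta u)$ has slope at least $\sqrt k/7$ on $[-1,1]$, and $\sum_jp_j\log(p_*/p_j)\le\log m$. So the expected loss given success is at most $7\log m/\sqrt k$.

For $N<16$, select uniformly. Otherwise let $T$ be the largest integer with $16\cdot2^T\le N$. Run rounds of sizes $2^T,2^{T-1},\dots,1$ on disjoint points until one succeeds, and select uniformly if all fail. Candidates with equal $u_j$ have equal probability in every round, so the rule is fully unbiased. Its regret is at most
$$\sum_{i=0}^T10^{-i}\,\frac{7\log m}{2^{(T-i)/2}}+2\cdot10^{-T-1}=\mathcal O(\log m/\sqrt N).\qquad∎$$

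### C Obstructions for the ARI and the MI

For any rule, $\pi_j(P)$ is a polynomial of degree at most $N$ in the probabilities of $P$.

**Proof of (c).** Let the $b_j$ be independent and uniform on $k_j=2j+2$ values. Let $\chi_j$ equal $1$ on half of these values and $-1$ on the rest. Let $a$ be a sign with
$$\mathbb E[a\mid b_1,\dots,b_m]=\mu+\sum_js_j\chi_j(b_j),\qquad|\mu|+\sum_j|s_j|\le1,\quad|\mu|<1.$$
The population is affine in $(\mu,s)$, so each $\pi_j$ is a polynomial of degree at most $N$ in $(\mu,s)$. For candidate $j$ we have $p_A=(1+\mu^2)/2$, $p_B=1/k_j$ and $p_{AB}=(1+\mu^2+s_j^2)/(2k_j)$. Thus
$$\mathrm{ARI}_j=\frac{2s_j^2}{\delta_j(\mu)},\qquad\delta_j(\mu)=k_j+(k_j-2)\mu^2.$$
The $\delta_j$ have $2m$ distinct complex roots in total.

Fix $l\ne j$ and expand $\pi_l-\pi_j=\sum_\nu c_\nu s_l^\nu$, where the $c_\nu$ are polynomials in the other variables. Near the origin, a fully unbiased rule makes this vanish at $s_l=\pm s_j\sqrt{\delta_l/\delta_j}$. Adding the two equations gives
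$$\sum_\nu c_{2\nu}\,(s_j^2\delta_l/\delta_j)^\nu=0.$$
This holds on an open set, and hence as an identity of rational functions. At a root of $\delta_l$ it reads $c_0=0$. Therefore all of $\pi_1,\dots,\pi_m$ coincide whenever $\delta_l(\mu)=0$ and $s_l=0$.

Suppose that some $\pi_i-\pi_j$ is a nonzero polynomial. Take a monomial in $s$ whose coefficient $c(\mu)$ is nonzero, and say it involves $h$ of the variables. For each of the $m-h$ absent variables $s_l$, the polynomial $c$ vanishes at both roots of $\delta_l$. So $N\ge h+2(m-h)\ge m$.

For $N<m$, the rule is thus uniform on the whole family. At $s_1=1$, with all other parameters zero, $\mathrm{ARI}_1=1/2$ and the other candidates are independent of $a$.

Now let $N\ge4m$, and give each candidate its own block of four points. On block $i$, compute $X_i$ from (2) and $Y_i=\mathbf 1\{\alpha_{12}\ne\beta^i_{34}\}$. The mean of $Y_i$ is the denominator $d_i>0$ of $\mathrm{ARI}_i$. So $Z_j=X_j\prod_{i\ne j}Y_i\in[-1,1]$ has mean $\mathrm{ARI}_j\prod_id_i$. Selecting $j$ with probability $\frac1m+\frac{Z_j-\bar Z}{2m}$, where $\bar Z$ is the mean of the $Z_j$, proves the second claim. ∎

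**Proof of (d).** Let $a$ be a uniform sign. Given $a$, let the $b_j\in\{1,2,3,4\}$ be independent, with $\Pr(b_j=c\mid a)=(1+av_c)/4$. Use $v=(y,-y,y,-y)$ for candidate $1$ and $v=(x,-x,0,0)$ for the others, where $x,y\in[0,1]$. All candidates have four equally likely labels, so normalization by marginal entropies does not affect ties. Put
$$\phi(v)=\tfrac12\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big].$$
Candidate $1$ has MI $\phi(y)$, and the others have MI $\phi(x)/2$.

For a fully unbiased rule, the polynomial $\pi_1-\pi_j$ in $(x,y)$ vanishes on the analytic curve $y(x)=\phi^{-1}(\phi(x)/2)$, $0<x<1$. If this polynomial were nonzero, $y(x)$ would be algebraic. Its Puiseux expansion would then give $y'(x)\sim C(1-x)^\gamma$ as $x\uparrow1$, with $C\ne0$ and $\gamma$ rational.

However, $y(x)$ tends to a point of $(0,1)$, so
$$y'(x)=\frac{\operatorname{artanh}x}{2\operatorname{artanh}y(x)}$$
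diverges logarithmically. Hence $\pi_1\equiv\pi_j$ for every $j$. At $(x,y)=(0,1)$, candidate $1$ determines $a$ and the others are independent of $a$. ∎
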